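# Identifying Every Anomaly with One Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**—Asif, Vaidya and Papakonstantinou gave a Pareto optimal $(\varepsilon,k)$-sensitively private mechanism that decides whether one fixed record $i$ is an anomaly in a database $x$. Its error is of order $e^{-\varepsilon\Delta_k(i,x)}$, where $\Delta_k$ is the minimum discrepant distance. Composing such mechanisms divides the exponent by the number of queries. We show that this division can be avoided. For every anomaly model and every $\eta\in(0,1)$, one $(\varepsilon,k)$-sensitively private mechanism labels all records, and errs on each $i$ with probability at most $e^{-(1-\eta)\varepsilon(\Delta_{k+2K}(i,x)-K)}$. Here $K=\lceil\frac{3b}{\eta\varepsilon}\ln\frac{12b^4}{\eta}\rceil$, and $b$ bounds the size of the model's local neighborhoods. The bound has no other dependence on the number of queries. For fixed $\eta$ and small $\varepsilon$, both occurrences of $K$ are necessary up to a factor $O(\log b)$. For $(\beta,r)$-anomalies, we also strengthen the efficient single-query mechanism and give an efficient mechanism that labels all records.

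**Index Terms**—sensitive privacy, differential privacy, anomaly identification, outlier detection, exponential mechanism

## 1 Introduction

An analyst who looks for fraud or disease seldom knows beforehand which record to examine. She wants the list of anomalies, while the other people in the data want their participation hidden. Differential privacy (DP) [3] cannot serve both, because it hides the presence of an anomaly as well as that of any other record. Sensitive privacy (SP) [1], [2] imposes the DP constraint only when the added or removed record is normal, or would be normal after at most $k$ changes to the database.

The main result of Asif, Vaidya and Papakonstantinou [1, Theorems 2 and 3] concerns a single record $i$. Let $\Delta_k(i,x)$ be the least number of such protected changes that alter the answer to "is $i$ an anomaly in $x$?". Their mechanism errs with probability $e^{-\varepsilon(\Delta_k(i,x)-1)}/(1+e^\varepsilon)$, and this is Pareto optimal. However, it spends the whole privacy budget on that record. To list the anomalies one must ask about every value in the record space $\mathcal X$, and composition then replaces $\varepsilon$ by $\varepsilon/|\mathcal X|$.

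This raises the following question: *can one budget pay for all the answers, with each nearly as accurate as if it were the only one?* We show that it can, and determine the necessary overhead up to a logarithmic factor.

The difficulty is that $\Delta_k$ is not local, even when the anomaly model is. Adding protected records can make nearby records protected, and this effect can travel across $\mathcal X$. One change to the database may therefore alter $\Delta_k(i,x)$ for arbitrarily many $i$.

Our contributions are as follows.

- For every anomaly model, we construct one SP mechanism for all records, with error exponent $(1-\eta)\varepsilon(\Delta_{k+2K}-K)$ on each. The overhead $K$ depends only on $\varepsilon$, $\eta$ and the locality $b$ of the model (Theorem 1, our main result).
- We prove that both the increase in $k$ and the subtracted term must be $\Omega(b/\varepsilon)$ (Theorem 2).
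- For $(\beta,r)$-anomalies, we compute $\Delta_k$ exactly in sparse regions by a shortest path formula. The resulting single-query mechanism is never less accurate than that of [1, Theorem 5], and its exponent can be larger by an unbounded factor (Theorem 3).
- For the same model, we give an SP mechanism that releases a whole perturbed database in $O(b|\mathcal X|)$ operations, with a guarantee similar to Theorem 1 (Theorem 4).

## 2 Related Work

Sensitive privacy, its composition properties and the single-query construction are due to Asif, Papakonstantinou and Vaidya [1], [2], whose work is the closest to ours. For $(\beta,r)$-anomalies they replace $\Delta_k$ by a lower bound $\lambda_k$ that depends only on the ball around the queried record. With this bound, composition divides $\varepsilon$ only by the number of values in a ball. However, $\lambda_k\le\beta+1$ for every anomaly, however isolated it is. Our bounds avoid both the division and this ceiling. They also propose a lookahead mechanism that perturbs the database itself. It is private for $r=0$, and they prove that it fails in general [1, Theorem 1]. Section 6.2 modifies it to work for every $r$.

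For one binary query on an arbitrary graph of databases, optimal mechanisms were characterized by D'Oliveira, Médard and Sadeghi [4] and by Torkamani et al. [5]. Rainbow differential privacy [6] treats larger output sets, given suitable output distributions on boundary databases. These results do not give per-query bounds for a large family of queries.

Our general construction is an exponential mechanism [7]. As in the inverse sensitivity mechanism studied by Asi and Duchi [8], its score measures how far the data must move to justify an output. The usual analysis loses a factor of two in the exponent and pays for all $2^{|\mathcal X|}$ outputs. Lebeda and Wu [9] recently avoided the second loss for threshold queries on a tree under DP. They bound marginal probabilities directly and obtain the rate $\varepsilon/2$. Our score allows such an analysis for arbitrary local queries under the data-dependent adjacency of SP. It also keeps the normalizing constant nearly unchanged between neighbors, which raises the rate to $(1-\eta)\varepsilon$.

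Other work on private outlier analysis releases counts of outliers [10], or scores new points against private reference data [11]. Random differential privacy [12] allows empty histogram cells to be left unperturbed, under a guarantee that holds only for most samples.

We use several standard ideas. The cluster estimates are Peierls arguments [13], and the lower bounds are packing arguments in the style of Hardt and Talwar [14]. The cascade in Section 6.2 is a form of bootstrap percolation [15]. Its geometrically increasing threshold probabilities resemble those used in private partition selection [16].

## 3 Preliminaries

### Databases

We follow the notation of [1]. The set $\mathcal X$ of record values is finite, and a database is a histogram in $\mathcal D=\mathbb N^{\mathcal X}$. We write $\mathbf e^u$ for the unit vector at $u$, and $\xi(z)$ for the coordinatewise positive part of $z$. For $S\subseteq\mathcal X$, let $\|z\|_S=\sum_{u\in S}|z_u|$.

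### Anomalies

An anomaly model is a predicate $F:\mathcal X\times\mathcal D\to\{0,1\}$. A record $i$ with $x_i\ge1$ is an *anomaly* in $x$ if $F(i,x)=1$, and is *normal* in $x$ otherwise. The anomaly identification query (AIQ) $g_i(x)$ is $1$ if $i$ is an anomaly in $x$, and $0$ if $i$ is normal or absent.

**Definition 1 (locality).** A model is *$b$-local* if there are sets $N(v)\subseteq\mathcal X$, for $v\in\mathcal X$, such that:

1. $v\in N(v)$, and $u\in N(v)$ if and only if $v\in N(u)$;
2. $F(v,x)$ depends only on the coordinates of $x$ in $N(v)$;
3. $N^2(v)=\bigcup_{u\in N(v)}N(u)$ has at most $b$ elements.

Every model is $|\mathcal X|$-local, so this definition excludes nothing.

In the $(\beta,r)$-anomaly model [17], $\mathcal X$ is a metric space and $N(v)$ is the closed ball of radius $r$ about $v$. With $B_x(v)=\|x\|_{N(v)}$, we have $F(v,x)=1$ exactly when $B_x(v)\le\beta$. Here $b$ can be taken to be the largest number of values in a ball of radius $2r$.

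### Privacy

Let $m_u(x)$ be the $\ell_1$ distance from $x$ to the set of databases in which $u$ is normal. For an integer $k\ge1$, the record $u$ is *$k$-sensitive* for $x$ if $m_u(x)\le k$. The *$k$-sensitive neighborhood graph* $G_k$ on $\mathcal D$ joins $z$ and $z+\mathbf e^u$ whenever $u$ is $k$-sensitive for at least one of them.

**Definition 2 (sensitive privacy [1], [2]).** A mechanism $M$ is $(\varepsilon,k)$-SP if $\mathrm P(M(x)\in R)\le e^\varepsilon\,\mathrm P(M(x')\in R)$ for all neighbors $x,x'$ in $G_k$ and all sets $R$ of outputs.

The *minimum discrepant distance* (mdd) $\Delta_k(i,x)$ is the distance in $G_k$ from $x$ to $\{y:g_i(y)\ne g_i(x)\}$. It is non-increasing in $k$. Distances to empty or unreachable sets are $\infty$ (written $\perp$ in [1]), and $e^{-\infty}=0$.

A function $\lambda$ is an *acceptable lower bound* on $\Delta_k$ if $1\le\lambda\le\Delta_k$ and $\lambda(i,x)\le\lambda(i,x')+1$ for all neighbors $x,x'$ in $G_k$. For such a $\lambda$ and a fixed $i$, let $U_\lambda$ be the mechanism that reports the wrong value of $g_i(x)$ with probability

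$$\frac{e^{-\varepsilon(\lambda(i,x)-1)}}{1+e^\varepsilon}.\tag{1}$$

By [1, Theorems 2 and 3], $U_\lambda$ is $(\varepsilon,k)$-SP, and $U_{\Delta_k}$ is Pareto optimal: no $(\varepsilon,k)$-SP mechanism is at least as accurate on every database and more accurate on one.

**Lemma 1.** *Whether $\{y,y+\mathbf e^u\}$ is an edge of $G_k$ depends only on the coordinates of $y$ in $N(u)$. If it is an edge, $z\in\mathcal D$, and $\|z-y\|_{N(u)}\le h$, then $\{z,z+\mathbf e^u\}$ is an edge of $G_{k+h}$.*

*Proof.* Normality of $u$ depends only on the coordinates in $N(u)$. Hence $m_u(z)\le m_u(y)+\|z-y\|_{N(u)}$ for all $y,z\in\mathcal D$. Apply this at both endpoints. □

## 4 SP Mechanism Construction for All AIQs

Fix a $b$-local model, $\varepsilon>0$, $k\ge1$ and $\eta\in(0,1)$. Set

$$\alpha=(1-\eta)\varepsilon,\qquad \gamma=\frac{\eta\varepsilon}{3b},\qquad K=\left\lceil\frac1\gamma\ln\frac{12b^4}{\eta}\right\rceil .$$

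We score a vector of answers by the cost of explaining it. Each query proposes a sequence of nearby changes that would justify its answer, at the low price $\gamma$ per change. All but $K$ of these changes must also appear in a sequence shared by all queries, at the high price $\alpha$ per change. A change to the database incurs the high price only once, which gives privacy. A badly wrong answer needs a long shared sequence, which gives accuracy.

### 4.1 Witnesses and explanations

A *move at $u$* is one of the vectors $\pm\mathbf e^u$. A *word* $W$ is a finite sequence of moves. Its length is $|W|$, and $W[S]$ is its subsequence of moves at elements of $S$. To *run* a word from $x$ is to add its moves to $x$ in order.

**Definition 3 (witness).** A word of moves at elements of $N^2(v)$ is a *witness at $x$ for the answer $a$ to $g_v$* if, when run from $x$, it stays in $\mathcal D$, each move at an element of $N(v)$ traverses an edge of $G_k$, and the final database $y$ has $g_v(y)=a$.

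**Definition 4 (explanation).** An *explanation* of $o\in\{0,1\}^{\mathcal X}$ at $x$ consists of a word $W$ and words $W^v$, for $v\in\mathcal X$, such that for every $v$:

- (E1) $W^v$ is a witness at $x$ for the answer $o_v$ to $g_v$;
- (E2) $W[N^2(v)]$ can be obtained from $W^v$ by deleting at most $K$ moves.

Its cost is $\alpha|W|+\gamma\sum_v|W^v|$.

The shared word $W$ need not itself define a walk in $G_k$, or even stay in $\mathcal D$.

Let $c_x(o)$ be the least cost of an explanation of $o$ at $x$, or $\infty$ if there is none. The minimum is attained, since only finitely many explanations cost less than any given amount. Empty words explain the true answers, so $Z_x=\sum_o e^{-c_x(o)}\ge1$.

### 4.2 The mechanism and its guarantee

**Construction 1.** $M$

1. Input $x\in\mathcal D$.
2. Sample $o\in\{0,1\}^{\mathcal X}$ with probability $e^{-c_x(o)}/Z_x$.
3. Return $o$.

**Theorem 1 (privacy and accuracy of $M$).** *For every $b$-local anomaly model, $\varepsilon>0$, $k\ge1$ and $\eta\in(0,1)$, the mechanism $M$ is $(\varepsilon,k)$-SP. For every $x\in\mathcal D$ and $i\in\mathcal X$,*

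$$\mathrm P\big(M(x)_i\ne g_i(x)\big)\le \exp\Big(-(1-\eta)\,\varepsilon\,\big(\Delta_{k+2K}(i,x)-K\big)\Big).$$

By (1), each answer therefore has at most $(1+e^{-\alpha})e^{\alpha K}$ times the error of the Pareto optimal $((1-\eta)\varepsilon,k+2K)$-SP mechanism devoted to that query alone.

We need some terminology for the proof. For each pair $(x,o)$ with $c_x(o)<\infty$, fix a cheapest explanation. Call $v$ *heavy* if $|W^v|\ge K$. Call $u$ and $v$ *linked* if $N^2(u)\cap N^2(v)\ne\emptyset$. Each record is linked to at most $b^2$ records.

A *cluster* is a connected component of the heavy records under this relation. For a cluster $C$, put $N^2(C)=\bigcup_{v\in C}N^2(v)$. If $i$ belongs to the cluster $C$, let $\ell_i=|W[N^2(C)]|$.

*Proof of Theorem 1.* We use Lemmas 2 and 3, which are proved below.

**Privacy.** Let $x,x'$ be neighbors in $G_k$ that differ at $j$, and let $\mu=x-x'$. Suppose $c_x(o)<\infty$, and take the fixed explanation of $o$ at $x$.

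For each $v\in N^2(j)$, prepend $\mu$ to $W^v$. The result is a witness at $x'$, because its first move traverses an edge of $G_k$ and arrives at $x$. For $v\notin N^2(j)$ we have $j\notin N^2(v)$, so $W^v$ is already a witness at $x'$ by Lemma 1. Prepending $\mu$ to $W$ as well preserves (E2). Hence

$$c_{x'}(o)\le c_x(o)+\alpha+\gamma b.\tag{2}$$

The same holds with $x$ and $x'$ exchanged.

If no element of $N^2(j)$ is heavy, we may leave $W$ unchanged. Indeed, each lengthened witness then has at most $K$ moves, so (E2) still holds. In this case

$$c_{x'}(o)\le c_x(o)+\gamma b.\tag{3}$$

Draw $o$ from $M(x)$. By Lemma 2 with $t=0$ and a union bound, some element of $N^2(j)$ is heavy with probability at most $\eta/3$. Jensen's inequality, (2) and (3) now give

$$\frac{Z_{x'}}{Z_x}\ \ge\ \mathrm E\,e^{-(c_{x'}(o)-c_x(o))}\ \ge\ e^{-\gamma b-\alpha\eta/3}.$$

Combining this with the exchanged form of (2), we get, for every $o$,

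$$\mathrm P(M(x')=o)\le e^{\alpha+2\gamma b+\alpha\eta/3}\,\mathrm P(M(x)=o)\le e^\varepsilon\,\mathrm P(M(x)=o).$$

The ordered pair of neighbors was arbitrary, so $M$ is $(\varepsilon,k)$-SP.

**Accuracy.** Write $\Delta=\Delta_{k+2K}(i,x)$. The bound is trivial if $\Delta<K$. Otherwise, by Lemma 3, a wrong answer to $g_i$ implies that $i$ is heavy and $\ell_i\ge\Delta-K$. This is impossible if $\Delta=\infty$. For finite $\Delta$ it has probability at most $e^{-\alpha(\Delta-K)}$ by Lemma 2. □

**Lemma 2.** *For all $x$, $i$ and $t\ge0$, if $o$ is drawn from $M(x)$, then*

$$\mathrm P(i\text{ is heavy and }\ell_i\ge t)\le\frac{\eta}{3b}\,e^{-\alpha t}.$$

*Proof.* Fix a set $C\ni i$ that is connected under linking, and put $S=N^2(C)$. Let $\mathcal O_C$ be the set of outputs whose fixed explanation has $C$ as a cluster and satisfies $|W[S]|\ge t$.

For $o\in\mathcal O_C$, let $o'$ agree with the true answers on $C$ and with $o$ elsewhere. Delete from $W$ all moves at elements of $S$, and replace $W^v$ by the empty word for each $v\in C$. We claim that this explains $o'$. Condition (E1) is clear. For (E2) there are three cases.

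- If $v\in C$, both words in (E2) are now empty.
- If $N^2(v)\cap S=\emptyset$, neither word has changed.
- Otherwise, $v\notin C$ is linked to a member of $C$, so $v$ is not heavy. The new $W[N^2(v)]$ is still a subsequence of $W^v$, and $|W^v|<K$.

Thus $c_x(o')\le c_x(o)-\alpha t-\gamma K|C|$. The map $o\mapsto o'$ is at most $2^{|C|}$-to-one. Summing over $\mathcal O_C$ and dividing by $Z_x$ gives

$$\mathrm P(o\in\mathcal O_C)\le q^{|C|}e^{-\alpha t},\qquad\text{where } q=2e^{-\gamma K}\le\frac{\eta}{6b^4}.$$

A connected set of size $s$ containing $i$ is the vertex set of a walk of length $2(s-1)$ from $i$, obtained by traversing a spanning tree. So there are at most $b^{4(s-1)}$ such sets. Finally,

$$\sum_{s\ge1}b^{4(s-1)}q^s\le2q\le\frac{\eta}{3b}.\qquad\square$$

**Lemma 3.** *Suppose $c_x(o)<\infty$ and $o_i\ne g_i(x)$. If $i$ is not heavy, then $\Delta_{k+2K}(i,x)<K$. If $i$ is heavy, then $\Delta_{k+2K}(i,x)\le\ell_i+K$.*

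*Proof.* If $i$ is not heavy, run $W^i[N(i)]$ from $x$. This run stays in $\mathcal D$, and each of its states is within distance $K$ of the corresponding state of the run of $W^i$. By Lemma 1 it is a walk in $G_{k+K}$. It has fewer than $K$ moves and ends at a database where $g_i=o_i$.

Now let $i$ belong to the cluster $C$, and put $S=N^2(C)$. For each $v$, fix an embedding of $W[N^2(v)]$ in $W^v$. Call the remaining moves of $W^v$ *extra*; there are at most $K$ of them.

Form a word $Y$ by inserting into $W[S]$ the extra moves of $W^i$ at elements of $N(i)$, respecting the order of $W^i$. Then $|Y|\le\ell_i+K$ and $Y[N(i)]=W^i[N(i)]$. Run $Y$ from $x$ in $\mathbb Z^{\mathcal X}$.

Consider a move $\mu$ of $Y$, made at $u$ from the state $z$. We claim that there is an edge $\{y,y+\mu\}$ of $G_k$ with

$$\|z-y\|_{N(u)}\le2K.\tag{4}$$

If $u\in N(i)$, let $y$ be the state just before this move in the run of $W^i$. On $N(u)\subseteq N^2(i)$, the states $z$ and $y$ differ only through omitted extra moves of $W^i$. So (4) holds.

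If $u\notin N(i)$, the move comes from $W$, so it also occurs in $W^u$. Let $y$ be the state just before it in the run of $W^u$. On $N(u)$, the difference between $z$ and $y$ comes from three kinds of moves:

1. inserted extra moves of $W^i$;
2. extra moves of $W^u$;
3. moves of $W$ at elements of $N(u)\setminus S$.

There are at most $K$ moves of the first kind. If $u$ is not heavy, the other two kinds together number fewer than $K$, since all of them occur in $W^u$. If $u$ is heavy, then $u\in S$ implies $u\in C$. Hence $N(u)\subseteq S$, the third kind is absent, and the second contributes at most $K$. This proves (4). In each case $\{y,y+\mu\}$ is an edge by the definition of a witness.

Apply $\xi$ to every state of the run of $Y$. Since $y\ge0$, inequality (4) also holds for $\xi(z)$. The state $\xi(z+\mu)$ equals either $\xi(z)$ or $\xi(z)+\mu$. In the latter case the step is an edge of $G_{k+2K}$ by Lemma 1.

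Discarding repeated states, we obtain a walk from $x$ in $G_{k+2K}$ of length at most $\ell_i+K$. Its endpoint agrees on $N(i)$ with the endpoint of the run of $W^i$, so $g_i=o_i$ there. □

## 5 Limitations of Simultaneous Identification

Theorem 1 increases $k$ by $2K$ and subtracts $K$ from the mdd. Neither loss occurs for a single query. We now show that both are unavoidable when all queries are answered.

**Theorem 2 (lower bounds).** *Let $0<\varepsilon\le1/128$ and $k\ge1$.*

*(a) Let $h\ge1$ and $L\ge12$ be integers, and put $\kappa=\lfloor h/(128\varepsilon)\rfloor-1$. There is a $10h$-local $(\beta,r)$-anomaly model on a subset of the real line, with $\beta$ and $r$ independent of $L$, with the following property. Every $(\varepsilon,k)$-SP mechanism for all AIQs errs with probability greater than $1/8$ on some pair $(i,x)$ with $\Delta_{k+\kappa}(i,x)\ge L$.*

*(b) For every integer $n\ge12$, there is a $9n$-local model with the following property. Every $(\varepsilon,k)$-SP mechanism for all AIQs errs with probability greater than $1/8$ on some pair $(i,x)$ with $\Delta_{k'}(i,x)\ge n\lfloor1/(128\varepsilon)\rfloor$ for all $k'$.*

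Since $L$ is arbitrary, part (a) excludes every error bound that is independent of $|\mathcal X|$ and tends to zero as $\Delta_{k+\kappa}$ grows. The increase in $k$ must therefore be $\Omega(b/\varepsilon)$. Part (b) shows that the subtracted term must be $\Omega(b/\varepsilon)$ for large $b$, however much $k$ is increased. For fixed $\eta$, Theorem 1 matches both bounds up to a factor $O(\log b)$.

*Proof.* In each part we build a family of databases to which Lemma 4 below applies.

**Part (a).** For $t=0,\dots,2L+1$, let the *cell* $X_t$ consist of $2h$ points of $[t,t+0.1]$. Let $\mathcal X$ be the union of the cells, and put

$$r=1.5,\qquad w=\kappa+1,\qquad\beta=3h+w+k.$$

A ball consists of a cell and its adjacent cells, so the model is $10h$-local. By [1, Lemma 1], $u$ is $k$-sensitive for $z$ exactly when $B_z(u)\ge\beta+1-k$. Consequently, in any $(\beta,r)$-model,

$$\{z,z+\mathbf e^u\}\text{ is an edge of }G_k\iff B_z(u)\ge\beta-k.\tag{5}$$

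Split each of $X_{L+1},\dots,X_{2L}$ into $h$ ordered pairs, giving $n=hL$ pairs in all. For $\sigma\in\{0,1\}^n$, the database $x^\sigma$ has one record in the $l$-th pair. This record is at the first point $i_l$ if $\sigma_l=1$, and at the second point otherwise. In addition, $x^\sigma$ has $3h+w$ fixed records in $X_0$ and $h$ fixed records in each remaining cell. Then $g_{i_l}(x^\sigma)=\sigma_l$.

We can walk from $x^\sigma$ to $x^{\sigma'}$ in $G_k$ as follows.

1. For $t=1,\dots,2L-1$ in turn, add $w$ records to $X_t$. The records in $X_0$ permit the first round. Round $t$ raises the ball counts in $X_{t+1}$ to $3h+w=\beta-k$.
2. Relocate the record in each pair where $\sigma$ and $\sigma'$ differ, adding the new record before removing the old one.
3. Undo the additions of the first stage in reverse order. These moves are edges because (5) depends only on cell totals.

The length of this walk is at most $L(4w+2h)\le n/(16\varepsilon)$.

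In $G_{k+\kappa}$, a move at $u$ requires a ball count of at least $3h+1$. In $x^\sigma$, all points in cells of index at least $2$ have count at most $3h$. For $t\ge2$, the first move of a walk in a cell of index at least $t$ must therefore be preceded by a move in $X_{t-1}$. Changing $g_{i_l}$ requires a move in a cell of index at least $L$. Hence $\Delta_{k+\kappa}(i_l,x^\sigma)\ge L$.

**Part (b).** By Hoeffding's inequality, a Hamming ball of radius $2n$ contains at most an $e^{-n}$ fraction of $\{0,1\}^{8n}$. So we can greedily choose codewords $a^\sigma\in\{0,1\}^{8n}$, for $\sigma\in\{0,1\}^n$, at pairwise distance greater than $2n$.

Put $w=\lfloor1/(128\varepsilon)\rfloor$. Let $\mathcal X$ consist of $8n$ *data values* and $n$ further values $i_1,\dots,i_n$. Set $F=0$ on data values. Set $F(i_l,z)=\sigma_l$, where $wa^\sigma$ is the scaled codeword nearest in $\ell_1$ to the data coordinates of $z$, with ties broken in a fixed way.

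Let $x^\sigma$ equal $wa^\sigma$ on the data values and $wn$ on each $i_l$. Then $g_{i_l}(x^\sigma)=\sigma_l$. Data values are always $1$-sensitive, so these databases are at pairwise distance at most $8wn\le n/(16\varepsilon)$ in $G_k$.

To change $g_{i_l}$, one must remove all copies of $i_l$ or change the nearest codeword. Either takes at least $wn$ moves. □

**Lemma 4.** *Let $n\ge12$. Suppose databases $x^\sigma$, for $\sigma\in\{0,1\}^n$, are at pairwise distance at most $n/(16\varepsilon)$ in $G_k$, and $g_{i_l}(x^\sigma)=\sigma_l$ for $l=1,\dots,n$. Then every $(\varepsilon,k)$-SP mechanism for all AIQs errs with probability greater than $1/8$ on some $(i_l,x^\sigma)$.*

*Proof.* Suppose not. Let $E_\sigma$ be the event that the answers for $i_1,\dots,i_n$ are within Hamming distance $n/4$ of $\sigma$. By Markov's inequality, $E_\sigma$ has probability at least $1/2$ on input $x^\sigma$. By privacy along a shortest path, it has probability at least $\frac12e^{-n/16}$ on the fixed input $x^{0\cdots0}$.

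By Hoeffding's inequality, any output belongs to at most an $e^{-n/8}$ fraction of the events $E_\sigma$. Averaging over $\sigma$ gives $\frac12e^{-n/16}\le e^{-n/8}$, which is false for $n\ge12$. □

## 6 $(\beta,r)$-Anomaly Identification

We do not know how to sample Construction 1 efficiently. For $(\beta,r)$-anomalies we now make the mdd explicit and give efficient mechanisms. Running times count arithmetic operations and random draws, and assume that the lists $N(v)$ are given.

Let $\Delta_{\mathbb G}(i,x)=\min\{\|x-y\|_1:g_i(y)\ne g_i(x)\}$, which has the closed form [1, Eq. (4)]. The efficient mechanism of [1, Theorem 5] is $U_{\lambda_k}$, where

$$\lambda_k(i,x)=\begin{cases}\Delta_{\mathbb G}(i,x)&\text{if }B_x(i)\ge\beta+1-k,\\ \beta+1-B_x(i)+\min(0,x_i-k)&\text{otherwise.}\end{cases}\tag{6}$$

This is an acceptable lower bound on $\Delta_k$ [1, Section 8.4], [2]. It depends only on the coordinates in $N(i)$.

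### 6.1 The mdd via shortest paths

Call $u$ *$k$-open* in $z$ if $B_z(u)\ge\beta-k$. By (5), a walk in $G_k$ can move at $u$ only from a database in which $u$ is $k$-open. Let $A_k(i,x)$ be the distance in $G_k$ from $x$ to the databases in which some element of $N(i)$ is $k$-open. The bound $\lambda_k$ omits this cost of reaching the ball around $i$. We define

$$\lambda_k^*=\lambda_k+A_k.$$

**Theorem 3 (a sharper single-query mechanism).** *The function $\lambda^*_k$ is an acceptable lower bound on $\Delta_k$. For a given $x$, all its values can be computed in $O(b|\mathcal X|+|\mathcal X|\log|\mathcal X|)$ operations. Hence $U_{\lambda_k^*}$ is $(\varepsilon,k)$-SP, and its error is $e^{-\varepsilon A_k(i,x)}$ times that of $U_{\lambda_k}$.*

*Moreover, if $B_x(i)<\beta-k$, then*

$$\Delta_k(i,x)=A_k(i,x)+\begin{cases}\beta-k+1-B_x(i)&\text{if }x_i=0,\\ \min\{\beta+1,\ \beta-k+2x_i\}-B_x(i)&\text{if }x_i\ge1.\end{cases}\tag{7}$$

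*If in addition $x_i\le1$ or $x_i\ge k$, then $U_{\lambda_k^*}$ has exactly the error of the Pareto optimal mechanism $U_{\Delta_k}$ at $(i,x)$.*

*Proof.* A walk that changes $g_i$ must move in $N(i)$. Before its first such move it takes at least $A_k(i,x)$ steps, and these leave $\lambda_k(i,\cdot)$ unchanged. At least $\lambda_k(i,x)$ steps remain. Thus $1\le\lambda_k^*\le\Delta_k$.

Consider an edge of $G_k$ at $j$. If $j\in N(i)$, then $A_k(i,\cdot)=0$ at both ends. Otherwise $\lambda_k(i,\cdot)$ is equal at both ends. Each summand changes by at most one along an edge, so their sum does too. The running time follows from Lemma 5 below and Dijkstra's algorithm.

For (7), write $B=B_x(i)$ and $\theta=\beta-k$. We count the moves in $N(i)$ that must follow the initial $A_k(i,x)$ steps.

If $x_i=0$, the walk must make $i$ $k$-open and then add it. This takes at least $\theta-B+1$ moves.

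If $x_i\ge1$, the walk must raise the ball count to $\beta+1$ or remove all copies of $i$. The first option takes at least $\beta+1-B$ moves. In the second, (5) requires the other values of $N(i)$ to hold at least $\theta$ records when the last copy is removed. They initially hold $B-x_i$. So at least $\theta-B+x_i$ additions and $x_i$ removals are needed.

Conversely, suppose $A_k(i,x)<\infty$, and take a shortest walk that makes some $u\in N(i)$ $k$-open. It makes no move in $N(i)$. Since $B<\theta$, we have $u\ne i$. Each option above can now be carried out in exactly the stated number of moves, by adding copies of $u$ and then adding or removing $i$ if required. This proves (7). The last assertion follows by comparing (6) and (7). □

**Lemma 5.** *Let $w(v)=\max(0,\beta-k-B_x(v))$. Call $v_0,\dots,v_s$ a chain if $w(v_0)=0$ and $v_t\in N(v_{t-1})$ for $1\le t\le s$. Then $A_k(i,x)$ is the least weight $\sum_t w(v_t)$ of a chain ending in $N(i)$.*

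*Proof.* Given a chain, add $w(v_t)$ copies of $v_{t-1}$ for $t=1,\dots,s$ in turn. Round $t$ makes $v_t$ $k$-open, so this is a walk in $G_k$. This proves the upper bound.

For the lower bound, fix a walk from $x$. We show by induction on $T$ that if $v$ is $k$-open after $T$ steps, then some chain of weight at most $T$ ends at $v$. This is immediate if $w(v)=0$.

Otherwise, the first $T$ steps include at least $w(v)$ additions in $N(v)$. The first of these is made at some $u$, after at most $T-w(v)$ steps, and $u$ is $k$-open at that time. Append $v$ to the chain that the induction hypothesis gives for $u$. □

For example, suppose $\beta>k$ and every value within distance $R$ of $i$ has ball count at most $(\beta-k)/2$. The last $\lfloor R/r\rfloor$ members of any chain ending in $N(i)$ are such values. Hence

$$A_k(i,x)\ge\lfloor R/r\rfloor(\beta-k)/2,\qquad\text{whereas}\qquad\lambda_k(i,x)\le\beta+1.$$

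The new exponent grows linearly with the width of the sparse region around the anomaly.

### 6.2 Cascading lookahead mechanism

The lookahead mechanism of [1] perturbs a coordinate when its record is close to being sensitive. We let the lookahead distance be random, and let added noise trigger the perturbation of further coordinates.

Fix $\eta\in(0,1/2)$, and set

$$\alpha=(1-\eta)\varepsilon,\quad\rho=(1-e^{-\alpha})^2,\quad J=\left\lceil\frac{b}{\eta\varepsilon}\ln\frac1\rho\right\rceil,\quad H=\left\lceil\frac1{\eta\varepsilon}\ln\frac{2b^2}{\eta}\right\rceil .$$

For integers $t$, let $\varphi(t)=\min\{1,\rho\,e^{\eta\varepsilon\max(t,0)/b}\}$. For each $v$ we use independent random variables $P_v,Q_v,\tau_v\in\mathbb N$. Both $P_v$ and $Q_v$ take the value $t$ with probability $(1-e^{-\alpha})e^{-\alpha t}$. The lookahead $\tau_v$ satisfies

$$\mathrm P(\tau_v<t)=\frac{\varphi(t)-\rho}{1-\rho},$$

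so $\tau_v<J$ always.

**Construction 2.** $M'$

1. Input $x\in\mathcal D$. Set $z=x$, draw all $P_v,Q_v,\tau_v$, and mark every value asleep.
2. While some sleeping $v$ has $B_z(v)\ge\beta-k-\tau_v$, wake $v$ and add $P_v$ to $z_v$.
3. Subtract $Q_v$ from $z_v$ for every awake $v$.
4. Return $\xi(z)$.

Counts only increase in step 2, so the result does not depend on the order of waking. Maintaining the ball counts and a queue takes $O(b|\mathcal X|)$ operations.

**Theorem 4 (privacy and accuracy of $M'$).** *For every $(\beta,r)$-anomaly model, $M'$ is $(\varepsilon,k)$-SP. With $k'=k+J+bH$, for every $x$ and $i$,*

$$\mathrm P\big(g_i(M'(x))\ne g_i(x)\big)\le 2b\,\eta^{-2b}\exp\big(-(1-2\eta)\,\varepsilon\,\lambda^*_{k'}(i,x)\big).$$

For $\varepsilon\le1$, the shift is $k'-k=O\big(\frac b{\eta\varepsilon}\log\frac b{\eta\varepsilon}\big)$.

*Proof.* **Privacy.** Let $x$ and $x'=x+\mathbf e^j$ be neighbors in $G_k$. By (5), $j$ can be woken first on both inputs.

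Any run on $x'$ is reproduced on $x$ by increasing $P_j$ by one. Therefore $\mathrm P(M'(x)=y)\ge e^{-\alpha}\,\mathrm P(M'(x')=y)$ for every $y$.

For the other direction, call $v$ *silent* if $P_v=Q_v=0$. This has probability $\rho$, and waking a silent value changes no count. Let $R$ consist of $j$ and all awake values that are not silent. The *transcript* of a run is $R$ together with the draws $(P_v,Q_v,\tau_v)_{v\in R}$. Given the input, it determines the output.

Fix a transcript that is possible on $x$, and let $\bar z=x+\sum_{v\in R}P_v\mathbf e^v$. The members of $R$ can be woken in some order using only one another's additions. So the transcript occurs exactly when the draws on $R$ are as specified, and every $v\notin R$ is silent or has $\tau_v<\beta-k-B_{\bar z}(v)$. Its probability is

$$\mathrm P(\text{the specified draws on }R)\cdot\prod_{v\notin R}\varphi\big(\beta-k-B_{\bar z}(v)\big).\tag{8}$$

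Now pass to the input $x'$ and increase $Q_j$ by one. The same order still wakes $R$, and the output is unchanged. The first factor of (8) is multiplied by $e^{-\alpha}$. At most $b$ arguments of $\varphi$ decrease by one, and $\varphi(t-1)\ge e^{-\eta\varepsilon/b}\varphi(t)$. The map between transcripts is injective, so

$$\mathrm P(M'(x')=y)\ge e^{-\alpha-\eta\varepsilon}\,\mathrm P(M'(x)=y)=e^{-\varepsilon}\,\mathrm P(M'(x)=y).$$

**Accuracy.** Suppose the output $y$ has $g_i(y)\ne g_i(x)$. Then some element of $N(i)$ wakes. Let $u$ be the first to do so.

Call $v$ *large* if it wakes before $u$ and $P_v\ge H$. Large values lie outside $N(i)$. Join values at distance at most $r$, and let $C\cup\{u\}$, with $u\notin C$, be the component of $u$ in the graph induced on $u$ and the large values.

When a member of $C\cup\{u\}$ wakes, each of its previously woken neighbors outside $C$ has contributed less than $H$. It is therefore $k'$-open even if we keep only the earlier additions at $C$. Hence the additions at $C$, in waking order, form a walk in $G_{k'}$ after which $u$ is $k'$-open. This gives

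$$\sum_{v\in C}P_v\ge A_{k'}(i,x).\tag{9}$$

Next, put $T=\sum_{v\in N(i)}(P_v+Q_v)$. We claim that

$$T\ge\lambda_{k'}(i,x).\tag{10}$$

We have $T\ge\|y-x\|_{N(i)}\ge\Delta_{\mathbb G}(i,x)$, which settles the first case of (6). In the second case, if $B_y(i)>\beta$, then $T\ge\beta+1-B_x(i)$, which suffices.

Otherwise both ball counts are at most $\beta$, so $i$ is present in exactly one of $x$ and $y$. Then $i$ woke and $Q_i\ge x_i$. Before $i$ woke, the other values of $N(i)$ added at least $\beta-k-\tau_i-B_x(i)\ge\beta+1-k'-B_x(i)$ records. Thus $T\ge\beta+1-B_x(i)+x_i-k'$, which proves (10).

Let $s=(1-2\eta)\varepsilon$. Since $1-e^{-\eta\varepsilon}\ge\eta(1-e^{-\varepsilon})$, every integer $h\ge0$ satisfies

$$\mathrm E\big[e^{sP_v}\mathbf 1(P_v\ge h)\big]=\frac{(1-e^{-\alpha})\,e^{-\eta\varepsilon h}}{1-e^{-\eta\varepsilon}}\le\frac{e^{-\eta\varepsilon h}}{\eta}.$$

The same holds for $Q_v$. There are at most $b$ choices of $u$. For each, the spanning tree count in Lemma 2 gives at most $b^{2m}$ choices of $C$ of size $m$. For a fixed $C$ disjoint from $N(i)$, the variables in (9) and (10) are independent. Markov's inequality and a union bound show that the error is at most

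$$e^{-s\lambda_{k'}^*(i,x)}\cdot b\,\eta^{-2b}\sum_{m\ge0}\left(\frac{b^2e^{-\eta\varepsilon H}}{\eta}\right)^m\le2b\,\eta^{-2b}e^{-s\lambda_{k'}^*(i,x)}.\qquad\square$$

## 7 Conclusion

Under sensitive privacy, all anomaly identification queries can be answered with one budget, at an error rate $(1-\eta)\varepsilon$ per unit of minimum discrepant distance. The remaining cost is an increase in $k$ and a subtracted term. For fixed $\eta$ and small $\varepsilon$, both are of order $b/\varepsilon$ up to a logarithmic factor, and this is necessary. For $(\beta,r)$-anomalies, a shortest path computation also improves the efficient single-query mechanism, and a cascade labels all records efficiently.

The simultaneous bounds are informative only when the relevant distances exceed roughly $b/\varepsilon$. In finely discretized, high-dimensional spaces $b$ is large, and Theorem 2 shows that further assumptions are needed to avoid this dependence. We have not proved that the factor $1-\eta$ is necessary, and we do not claim Pareto optimality for Constructions 1 and 2. Whether Construction 1 can be sampled efficiently for general local models remains open.
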